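# Trace-Norm Multi-Task Learning Reduces to Gaussian Matrix Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear multi-task networks trained with weight decay, or equivalently trace-norm regularized multi-task regression, when each task has far fewer samples than features. Existing guarantees in this regime control the error summed over tasks. They do not determine the rank of the solution or the accuracy and distribution of an individual predictor. For Gaussian features, we prove that the solution is unique and equals the singular value soft-thresholding of the true task matrix plus i.i.d. Gaussian noise plus a remainder that is small in operator norm. The task matrix may have any spectrum. For an incoherent rank-$r$ matrix with $d$ features and $T$ tasks, of order $(r+\log(d+T))(d+T)$ samples suffice in total, whatever the condition number. We also bound the error of every task simultaneously. When the signal dominates the noise, we show that undoing the shrinkage gives each task a Gaussian error with the Cramér–Rao covariance, up to an explicit remainder.

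## 1 Introduction

This paper describes the predictors learned when many regression tasks, none solvable from its own data, are fit by one linear network with weight decay. Task $t=1,\dots,T$ supplies $m$ samples
$$y_t=X_tw_t^*+\varepsilon_t\in\mathbb R^m .$$
The entries of $X_t\in\mathbb R^{m\times d}$ are $N(0,1)$, those of $\varepsilon_t$ are $N(0,\sigma^2)$, and all are independent. The task matrix $W^*=[w_1^*,\dots,w_T^*]$ is deterministic. We write $n=d+T$ and are mainly interested in $m\ll d$.

A network with first layer $U$, heads $V=[v_1,\dots,v_T]$ and width at least $\min(d,T)$ is trained by solving
$$\min_{U,V}\ \frac1{2m}\sum_t\|y_t-X_tUv_t\|^2+\frac\lambda2\left(\|U\|_F^2+\|V\|_F^2\right).$$
In terms of $W=UV$, this is the trace-norm problem (Srebro et al., 2004)
$$\widehat W\in\arg\min_W\ \frac1{2m}\sum_t\|y_t-X_tw_t\|^2+\lambda\|W\|_* .\tag{1}$$

For $m\gtrsim d$, problem (1) can be analyzed through restricted isometry (Rohde and Tsybakov, 2011). For $m<d$ that property fails even on rank-one matrices, since a single column can move in the null space of its design. Boursier et al. (2022) obtained the first estimation bound in this regime. It is a Frobenius bound, it requires an added constraint on the column norms, and it does not vanish with the noise. This leaves open how the solution of (1) itself behaves. Does it have low rank? Is every task learned, or only a typical one? What is the distribution of the error?

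We answer these questions by comparing (1) with the model in which one observes $W^*+G$ directly, where $G$ has i.i.d. $N(0,\sigma^2/m)$ entries. The obvious statistic $X_t^\top y_t/m$ does not simulate this model. Its noise variance per coordinate is about $(\sigma^2+\|w_t^*\|^2)/m$, so strong directions of $W^*$ mask weak ones. We show that solving (1) removes this interference.

Our contributions are as follows.

**Multi-Task Learning $\approx$ Matrix Denoising.** One gradient step from $\widehat W$ produces $W^*+G$ up to a small error in operator norm. Uniqueness, rank control and the transfer of exact risk constants from the denoising model follow. The sample size is linear in the effective rank.

**Guarantees for Every Task.** We bound the error of the worst task, with no assumption of low rank, signal strength or conditioning. For incoherent matrices of rank $r\ge\log n$, the bound is minimax optimal.

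**Efficiency of Individual Predictors.** For low-rank matrices above the noise level, we identify the leading term of each task's error after unshrinking. It is Gaussian with the Cramér–Rao covariance.

## 2 Related Works

**Trace-norm multi-task learning:** Argyriou et al. (2008) showed that trace-norm regularization learns a ridge penalty shared by the tasks. For rank $r$, $\|w_t^*\|\le L$ and $T\gtrsim d$, Boursier et al. (2022) bound the squared Frobenius error of a constrained version of (1) by
$$\sigma^2r\,\frac{d^2/m+T}{m}+L^2\,\frac{rdn}{m^2}$$
up to logarithms. They suggest that a factor $d/m$ in the second term is an artefact of the proof. Their result allows sub-Gaussian features and any $m$, which ours does not.

**Other estimators of shared representations:** Tripuraneni et al. (2021) and Thekumparampil et al. (2021) analyze factorized methods with sample sizes at least quadratic in $r$ and dependent on the condition number. Ding et al. (2026) give a first-order method with nearly optimal average loss. Niu et al. (2024) and Cai et al. (2026) obtain sharp rates for estimating the shared subspace. These results concern estimators other than (1).

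**Fine-grained analysis of convex relaxations:** In matrix completion, Chen et al. (2020) prove operator-norm and entrywise bounds for the trace-norm estimator, and Chen et al. (2019) develop inference by unshrinking. Both assume exact low rank, with sample size at least quadratic in $r$ and polynomial in the condition number. Our main theorem has none of these restrictions, though it concerns a different sampling model. Donoho et al. (2013) observed a correspondence between recovery and denoising for dense Gaussian measurements of the whole matrix.

**Proof techniques:** Nakhleh et al. (2024) showed that in a multi-output ReLU network, a task with a small share of the weights faces an approximately quadratic penalty set by the other tasks. Lemma 3.2 uses this principle for the trace norm. Combining leave-one-observation-out and leave-one-predictor-out arguments goes back to El Karoui et al. (2013). Indexing decoupled problems by a net of directions, in order to avoid a quadratic dependence on rank, is due to Stöger and Zhu (2025).

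## 3 Solutions for Arbitrary Task Matrices

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $M_t$ is column $t$ of $M$, and $c,C$ are positive absolute constants. For a function $\varphi$ with $\varphi(0)=0$, the matrix $\varphi(M)$ is obtained by applying $\varphi$ to the singular values of $M$. Let $\mathrm{soft}_\lambda(s)=(s-\lambda)_+$.

Write $W^*=\sum_js_ju_jv_j^\top$ for the singular value decomposition. The *ridge leverage* of task $t$ is
$$\ell_t=\sum_j\frac{s_j^2}{s_j^2+\lambda^2}\,v_j(t)^2 .$$
Its sum over $t$ is the effective rank of $W^*$ at scale $\lambda$. Define
$$\ell=\max\Big\{\max_t\ell_t,\ \frac{\log n}{T}\Big\},\qquad \kappa=\sqrt{1+\frac nm},\qquad \eta=\kappa\sqrt\ell .$$
Finally, let $\widehat Y$ be the observable matrix with columns
$$\widehat Y_t=\widehat w_t+\tfrac1mX_t^\top(y_t-X_t\widehat w_t).$$

### 3.1 Equivalence and Uniqueness

**Theorem 3.1.** *Let $W^*$ be arbitrary and $\lambda>0$. Suppose that $\lambda\ge C\sigma\sqrt{n/m}$ and $\eta\le c$. There is a matrix $G$ with i.i.d. $N(0,\sigma^2/m)$ entries, defined on the same probability space as the data, such that the following holds with probability at least $1-n^{-10}$. Problem (1) has a unique solution, and*
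$$\widehat W=\mathrm{soft}_\lambda(\widehat Y),\qquad \|\widehat Y-(W^*+G)\|\le C\eta\lambda,\tag{2}$$
$$\max_t\|\widehat w_t-w_t^*\|\le C\lambda\sqrt\ell .\tag{3}$$
*On the same event, $\|G\|\le\sigma(\sqrt d+\sqrt T)/\sqrt m+C\eta\lambda$ and $\|\widehat Y-W^*\|\le\lambda/8$.*

**Corollary 1.** *On this event, $\|\widehat W-W^*\|\le 9\lambda/8$, the rank of $\widehat W$ is at most $r'=\#\{j:s_j>\lambda/2\}$, and*
$$\|\widehat W-W^*\|_F^2\le C\sum_j\min(s_j^2,\lambda^2).$$

*Proof.* The first two claims follow from $\|\widehat W-\widehat Y\|\le\lambda$ and Weyl's inequality. The difference between $\widehat W$ and the best rank-$r'$ approximation of $W^*$ has rank at most $2r'$ and operator norm at most $2\lambda$. Adding the tail of $W^*$ gives the last claim. ∎

**Remark 1.** Suppose $W^*$ has rank $r$ and is $\mu$-incoherent, meaning $\sum_{j\le r}v_j(t)^2\le\mu r/T$ for all $t$. Put $\bar r=\max(\mu r,\log n)$. Then $\eta\le c$ holds once $T\ge C\bar r$ and $mT\ge C\bar rn$. For $\lambda\asymp\sigma\sqrt{n/m}$, we obtain $\operatorname{rank}\widehat W\le r$ and
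$$\max_t\|\widehat w_t-w_t^*\|^2\le C\sigma^2\,\frac{\bar r}{m}\Big(1+\frac dT\Big).$$

Without incoherence, we still have $\ell_t\le\|w_t^*\|^2/\lambda^2$. If $\|w_t^*\|\le L$, $m\le n$ and $mT\ge Cn\log n$, the choice $\lambda=C(\sigma+L)\sqrt{n/m}$ gives squared Frobenius error at most $C(\sigma+L)^2rn/m$. In this setting, neither the factors $d/m$ nor the constraint of Boursier et al. (2022) is needed.

Theorem 3.1 is proved in Appendix A.1. The argument deforms the population loss into the empirical loss in small steps. Along the path, the solution stays close to a denoiser in operator norm, and its leading singular vectors stay nearly independent of any one task. Together these properties provide enough curvature to compare the solution with two auxiliary problems. One decouples a direction in feature space and renews the first property. The other replaces one task by its population loss and renews the second. The latter comparison rests on the following lemma, which is the reason no condition number appears.

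**Lemma 3.2.** *Let $\bar W=W^*+\bar\Delta$ minimize $\frac12\|w_t-w_t^*\|^2+\Phi(W)+\lambda\|W\|_*$, where $\Phi$ is convex, differentiable and independent of column $t$. Let $P$ project onto $\operatorname{span}\{v_j:s_j\ge\lambda\}$ and put $v=Pe_t$. Then $\|v\|^2\le2\ell$, $\|v\|_\infty\le2\ell$, and*
$$\|\bar\Delta_t\|\le2\lambda\sqrt{2\ell}+\|\bar\Delta v\|.$$

*Proof.* The definition of ridge leverage gives $\|Pe_i\|^2\le2\ell$ for every $i$, and $\|w_t^*-W^*v\|^2\le2\lambda^2\ell$. The bounds on $v$ follow.

By optimality, some $\bar Z\in\partial\|\bar W\|_*$ has $\lambda\bar Z_t=-\bar\Delta_t$. Every such subgradient satisfies $\bar W=D\bar Z$ with $D=(\bar W\bar W^\top)^{1/2}$. Hence task $t$ solves a ridge problem:
$$\bar\Delta_t=-\lambda(D+\lambda I)^{-1}w_t^* .$$
Substitute $w_t^*=D\bar Zv-\bar\Delta v+(w_t^*-W^*v)$. The matrices $\bar Z$, $(D+\lambda I)^{-1}D$ and $\lambda(D+\lambda I)^{-1}$ are contractions, which gives the claim. ∎

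### 3.2 Exact Constants and Optimality

For $\lambda\asymp\sigma\sqrt{n/m}$, the remainder in (2) is smaller than the noise $G$ by a factor of order $\eta$. This allows leading constants to be transferred.

**Corollary 2.** *Suppose also that $\operatorname{rank}W^*\le r$. Let $\varphi$ be Lipschitz and vanish on $[0,\ \sigma(\sqrt d+\sqrt T)/\sqrt m+C\eta\lambda]$. On the event of Theorem 3.1,*
$$\|\varphi(\widehat Y)-\varphi(W^*+G)\|_F\le C\operatorname{Lip}(\varphi)\,\eta\lambda\sqrt r .$$

*Proof.* Extend $\varphi$ to an odd function. Let $M,M'$ be the symmetric dilations of the two matrices, with eigenpairs $(a_i,p_i)$ and $(a'_j,p'_j)$. Each has at most $2r$ eigenvalues at which $\varphi\ne0$. Twice the squared distance in question equals
$$\sum_{i,j}(\varphi(a_i)-\varphi(a_j'))^2\langle p_i,p_j'\rangle^2 .$$
Each term is at most $\operatorname{Lip}(\varphi)^2\langle p_i,(M-M')p'_j\rangle^2$, and the nonzero terms lie in $2r$ rows and $2r$ columns. The sum is therefore at most $4r\operatorname{Lip}(\varphi)^2\|M-M'\|^2$. ∎

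Thus, when $\eta\to0$ and $\operatorname{Lip}(\varphi)$ stays bounded, a shrinker has the same Frobenius error in the two models up to $o(\sigma\sqrt{rn/m})$. This covers $\widehat W$ itself. Denoising losses of such shrinkers are computed by Gavish and Donoho (2017).

**Remark 2.** The order of (3) is optimal. Let $r\le\min(d,T)$ and $\lambda=C\sigma\sqrt{n/m}$, and consider matrices of rank at most $r$ with all $\ell_t\le2r/T$. This class contains two hypercubes $\{\sigma m^{-1/2}\sum_i\pm E_i\}$ with orthonormal $E_i$. The first uses the $rT$ matrices $e_ae_t^\top$ with $a\le r$. The second uses the $rd$ matrices $e_a\chi_j^\top$, where the $\chi_j$ are normalized indicators of $r$ disjoint groups of $\lfloor T/r\rfloor$ tasks.

Adjacent vertices have Kullback–Leibler divergence $2$. By Assouad's lemma (Tsybakov, 2009), every estimator has worst-case expected squared Frobenius error at least $c\sigma^2rn/m$. Its worst task then has expected squared error at least $c\sigma^2rn/(mT)$, matching (3) when $r\ge\log n$.

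## 4 The Error of an Individual Task

The bound (3) includes the bias caused by shrinkage. To remove that bias, let $\widetilde W$ be obtained by adding $\lambda$ to each nonzero singular value of $\widehat W$, as in Chen et al. (2019).

**Theorem 4.1.** *In the setting of Theorem 3.1, suppose $W^*$ has rank $r$ and $s_r\ge2\lambda$. Let $P_0$ and $P$ project onto its column and row spaces, and define*
$$\zeta_t=P_0G_t+(I-P_0)GPe_t\ \sim\ N\Big(0,\ \frac{\sigma^2}m\big[P_0+\|Pe_t\|^2(I-P_0)\big]\Big).$$
*With probability at least $1-n^{-10}$, $\widehat W$ has rank exactly $r$ and*
$$\max_t\|\widetilde w_t-w_t^*-\zeta_t\|\le C\Big(\eta+\frac\lambda{s_r}\Big)\lambda\sqrt\ell .$$

The proof is in Appendix A.2. The matrix $[\zeta_1,\dots,\zeta_T]$ is the projection of $G$ onto the tangent space of the rank-$r$ matrices at $W^*$. The Fisher information on this space is $m/\sigma^2$ times the identity, so $\zeta_t$ has exactly the Cramér–Rao covariance. In particular,
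$$\mathbb E\|\zeta_t\|^2=\frac{\sigma^2}{m}\left(r+\|Pe_t\|^2(d-r)\right).$$
The first term is the cost of fitting the task's own head. The second is its share of the cost of learning the representation. If $\|Pe_t\|^2\asymp\ell\asymp r/T$ and $\lambda\asymp\sigma\sqrt{n/m}$, this quantity has order $\lambda^2\ell$. The remainder is then negligible in Euclidean norm as soon as $\eta\to0$ and $s_r/\lambda\to\infty$, however large $s_1/s_r$ is.

## 5 Conclusion and Discussion

Once every task has small ridge leverage, trace-norm multi-task learning behaves like denoising of the full task matrix, even though each task observes only a small part of feature space. This description yields rank control, guarantees for all tasks and efficient individual predictors.

Two restrictions remain. Our decoupling of feature directions uses isotropic Gaussian inputs, so other designs, including matrix completion, are not covered. We also require $\lambda$ to exceed the noise level by a large constant factor. Corollary 2 lets one shrink $\widehat Y$ afterwards at nearly the noise edge, but it does not describe (1) with $\lambda$ at that edge.

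## Appendix A: Proofs of Main Results

We use Gaussian concentration, the standard singular value bounds for Gaussian matrices, symmetrization and contraction (Vershynin, 2018). We also use Wedin's (1972) inequality in the following form. Let $\Pi,\Pi'$ be the left and right singular projectors of $M$ for singular values at least $s$. Let $\bar\Pi,\bar\Pi'$ be those of $\bar M$ for singular values at least $\bar s$, where $0<\bar s<s$. Then
$$\max\{\|(I-\bar\Pi)\Pi\|,\ \|(I-\bar\Pi')\Pi'\|\}\le\frac{\max\{\|(M-\bar M)\Pi'\|,\ \|\Pi(M-\bar M)\|\}}{s-\bar s}.\tag{W}$$

### A.1 Proof of Theorem 3.1

**Normalization and constants.** Rescale so that $\lambda=1$, and divide $X_t,y_t,\varepsilon_t$ by $\sqrt m$. Rotate the rows of each task, by a rotation depending only on $\varepsilon_t$, so that $\varepsilon_t=\|\varepsilon_t\|e_1$. The designs still have i.i.d. $N(0,1/m)$ entries and are independent of the noise. Let $g_t^\top$ be the first row of $X_t$, and let $A_t$ consist of the other rows. Define
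$$N_t=X_t^\top\varepsilon_t=\|\varepsilon_t\|g_t,\qquad G_t=\sigma g_t .$$

Let $K$ be a sufficiently large absolute constant. In this subsection, $C$ never depends on $K$. Set
$$\nu=K^{-2},\qquad\delta=K^3\eta,$$
and assume $\sigma\sqrt{n/m}\le\nu$ and $\eta\le K^{-5}$. Thus $\delta\le\nu$. With $k=T\ell$, we have
$$\log n\le k\le n,\qquad k/m\le\eta^2,\qquad 1/n\le\ell\le\eta^2,\qquad \kappa^2\le n .$$
The number $r_0$ of singular values of $W^*$ that are at least $1/16$ satisfies $r_0\le257k$.

**The interpolation path.** For $\alpha$ in the grid $\{0,n^{-4},2n^{-4},\dots,1\}$, put
$$H_t=(1-\alpha)I+\alpha X_t^\top X_t,\qquad |x|_t^2=x^\top H_tx,\qquad(\mathcal HM)_t=H_tM_t .$$
Writing $W=W^*+\Delta$, consider
$$\min_\Delta\ \tfrac12\sum_t|\Delta_t|_t^2-\alpha\langle N,\Delta\rangle+\|W\|_* .\tag{4}$$
At $\alpha=1$ this is (1). For a minimizer, define
$$Z=\alpha N-\mathcal H\Delta\in\partial\|W\|_*,\qquad\Xi=\Delta-\mathcal H\Delta .$$
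Then
$$W+Z=W^*+\alpha N+\Xi,\qquad W=\mathrm{soft}_1(W+Z),\tag{5}$$
and $Z$ is obtained by clipping the singular values of $W+Z$ at $1$.

Let $\mathcal U_\alpha$ be the left singular space of $W^*+\alpha N$ for singular values at least $1/8$. Let $Q$ project onto $\mathcal U_\alpha^\perp$.

**Auxiliary problems.** Problem (4) and both variants below are coercive. For each variant we select the minimizer of least Frobenius norm.

*Removing task $t$.* Replace $H_t$ by $I$ and $N_t$ by $0$. Denote the resulting quantities by $\bar\Delta,\bar W,\bar Z$. Let $S^t_\alpha$ be the span of:

- the vector $h=\bar\Delta_t$;
- the leading $r_0$ left singular vectors of $W^*$;
- the left singular vectors of $\bar Z$ with singular values at least $1/4$, provided there are at most $r_0$ of them.

This space has dimension at most $Ck$ and is independent of $(X_t,\varepsilon_t)$.

*Decoupling direction $u$.* Let $u$ belong to a fixed $1/2$-net of the unit sphere with at most $5^d$ points. Put $P_u=I-uu^\top$, $\tau_t=\|A_tu\|$ and $f_t=P_uA_t^\top A_tu$. Replace every $H_t$ by
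$$H_t^u=(1-\alpha)I+\alpha\left(g_tg_t^\top+P_uA_t^\top A_tP_u+\tau_t^2uu^\top\right).$$
Then $H_t-H_t^u=\alpha(f_tu^\top+uf_t^\top)$ and $H_t\preceq2H_t^u$. Let $\Delta^u$ be the minimizer. Let $\gamma_t$ be the cosine of the angle between $A_tu$ and $A_tP_u\Delta^u_t$, taken to be zero if either vector vanishes. Finally, let $J=\{t:\tau_t>2\}$, and let $F$ have columns $f_t\mathbf 1_{t\notin J}$.

**The good event.** With probability at least $1-n^{-10}$, the following hold for all tasks, grid points and net points.

**(E1)** $\|X_t\|\le C\kappa$, $\big|\|\varepsilon_t\|-\sigma\big|\le C\sigma\eta$, and
$$\|[g_1,\dots,g_T]\|\le(\sqrt d+\sqrt T+C\sqrt{\log n})/\sqrt m.$$
Consequently $\|N\|\le C\nu$, $\|N-G\|\le C\eta$ and $\dim\mathcal U_\alpha\le r_0$.

**(E2)** For $S=S^t_{\alpha'}$ and any grid points $\alpha,\alpha'$,
$$\|P_S(X_t^\top X_t-I)P_S\|\le C\eta,\qquad\|P_Sg_t\|\le C\sqrt{k/m},\qquad\|A_tP_{S+\mathcal U_\alpha}\|\le2 .$$
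Consequently $\|X_tP_S\|\le2$ and $\|P_SN_t\|\le C\nu\sqrt\ell$.

**(E3)** For every matrix $M$,
$$\sum_t\|M_t\|\le C\sum_t\|A_tM_t\|+C\kappa\|QM\|_* .$$

**(E4)** With $\beta_t=(\|P_{\mathcal U_\alpha}F_t\|-C\eta)_+$,
$$\|(\tau_t-1)_t\|+\|F\|+\|\beta\|+\|\gamma\|\le C\kappa .$$
Consequently $\sum_{t\in J}\tau_t^2\le C\kappa^2$.

Properties (E1) and (E2) are standard Gaussian bounds. For the last bound in (E2), note that $A_t$ is independent of the pair $(S,\mathcal U_\alpha)$. Since $k\ge\log n$, each instance can be given failure probability at most $n^{-25}$.

For (E3), condition on the noise and first rows, with $\dim\mathcal U_\alpha\le r_0$. Put $c_m=(1-1/m)\sqrt{2/\pi}$, and consider the supremum of
$$\Big|\sum_t\big(m^{-1/2}\|A_tM_t\|_1-c_m\|M_t\|\big)\Big|\quad\text{over}\quad\kappa\|QM\|_*+\eta\sum_t\|P_{\mathcal U_\alpha}M_t\|\le1 .$$
By symmetrization and contraction, its mean is at most
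$$4\,\mathbb E\Big[\|G'\|/\kappa+\max_t\|P_{\mathcal U_\alpha}G'_t\|/\eta\Big]\le C,$$
where $G'$ has i.i.d. centered Gaussian entries of variance at most $1/m$. As a function of standard Gaussian variables, the supremum has Lipschitz constant at most $\sup\|M\|_F/\sqrt m\le2/\sqrt k$. It is therefore at most $C$ with probability at least $1-n^{-25}$. Use $m^{-1/2}\|A_tM_t\|_1\le\|A_tM_t\|$ and absorb the term $C\eta\sum_t\|M_t\|$ to obtain (E3).

For (E4), use the same conditioning. Each of the four bounds fails with probability at most $e^{-30n}$, for the following reasons.

- The norm $\|(\tau_t-1)_t\|$ is $m^{-1/2}$-Lipschitz and has second moment at most $2T/m$.
- Given all $A_tu$, the columns $F_t$ are independent centered Gaussians with covariance at most $4I/m$. This bounds $\|F\|$.
- Under the same conditioning, $\mathbb E\|P_{\mathcal U_\alpha}F_t\|\le C\eta$, so $\mathbb E\beta_t^2\le4/m$. Moreover $\|\beta\|$ is $2m^{-1/2}$-Lipschitz.
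- The directions $A_tu/\tau_t$ are independent and uniform, even given the noise, the first rows and all $(A_tP_u,\tau_t)$. These variables determine $\Delta^u$. Hence the $\gamma_t$ are conditionally independent, with $\mathbb Ee^{cm\gamma_t^2}\le2$.

A union bound establishes the good event. The rest of the proof is deterministic.

**Regular solutions.** Let $\Pi,\Pi'$ be the left and right singular projectors of $Z$ for singular values at least $s$. Consider the conditions

- **(R1)** $\|\Xi\|\le p\delta$;
- **(R2)** $\max(\|\Delta_t\|,|\Delta_t|_t)\le pK\sqrt\ell$ for all $t$;
- **(R3)** for each $t$, some $S=S^t_{\alpha'}$ satisfies $\|(I-P_S)\Pi\|\le pK\sqrt\ell$.

Call a minimizer *regular* if these hold with $(s,p)=(3/4,2)$, and *strongly regular* if they hold with $(s,p)=(1/2,1)$. Strong regularity implies regularity. By (5), a regular minimizer has $\|\Delta\|\le2$.

Suppose $\|\Xi\|\le2\delta$, $s\in\{1/2,3/4\}$, and $\|(I-P_S)\Pi\|\le\omega$ for some $S=S^t_{\alpha'}$. By (5) and (W), $\|Q\Pi\|\le C\delta$. Split $\Pi=P_S\Pi+(I-P_S)\Pi$ and note that $QP_S$ has range in $S+\mathcal U_\alpha$. Then (E1) and (E2) give
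$$\begin{aligned}\|X_t\Pi\|&\le2+C\kappa\omega,&\|A_tQ\Pi\|&\le C\delta+C\kappa\omega,\\ \|\Pi N_t\|&\le C\nu(\sqrt\ell+\omega),\quad&\|\Pi'e_t\|&\le C\nu(\sqrt\ell+\omega)+C(1+\kappa\omega)|\Delta_t|_t .\end{aligned}\tag{6}$$
The last bound uses $\|\Pi'e_t\|\le2\|\Pi Z_t\|$ and $\|\Pi H_tx\|\le\max(1,\|X_t\Pi\|)|x|_t$. We will also use $\|H_tx\|\le C\kappa|x|_t$.

From now on, $\Pi,\Pi'$ refer to $s=3/4$. For a regular minimizer, the preceding bounds become
$$\|X_t\Pi\|\le3,\quad\|Q\Pi\|+\|A_tQ\Pi\|\le C\delta,\quad\|\Pi N_t\|\le\sqrt\ell,\quad\|\Pi'e_t\|\le CK\sqrt\ell .\tag{7}$$

**Curvature at a regular solution.** Define
$$\|E\|_\flat=\max\Big\{\sum_tb_t\|E_t\|:\ \|b\|\le1,\ 0\le b_t\le1/\kappa\Big\}.$$
For every vector $a$,
$$\sum_t|a_t|\,\|E_t\|\le\max(\|a\|,\kappa\|a\|_\infty)\,\|E\|_\flat .\tag{8}$$

**Lemma A.1.** *Let $W$ be regular, let $W'$ be any matrix, and let $Z'\in\partial\|W'\|_*$. Put*
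$$E=W-W',\quad\mathcal B=\langle Z-Z',E\rangle,\quad E^\parallel=(I-\Pi)E\Pi',\quad E^\perp=(I-\Pi)E(I-\Pi').$$
*Suppose $\mathcal E\ge0$ and $\alpha_1,\dots,\alpha_T\in[0,1]$ satisfy*
$$\sum_t\big[(1-\alpha_t)\|E_t\|^2+\alpha_t\|A_tE_t\|^2\big]\le2\mathcal E^2.$$
*Then*
$$\|E^\perp\|_*\le4\mathcal B,\qquad\|E^\parallel\|_F\le\|E\|_\flat\le C(\mathcal E+\mathcal B),\qquad\|E\|_F\le C(\mathcal E+\kappa\mathcal B).$$

*Proof.* Since $\Pi W=W$, we have $E^\perp=-(I-\Pi)W'(I-\Pi')$. If $O$ is the polar factor of $-E^\perp$, then $\|Z+O/4\|\le1$. Hence
$$\mathcal B\ge\|W'\|_*-\langle Z,W'\rangle\ge\tfrac14\|E^\perp\|_* .$$
By (7), $\|E^\parallel_t\|\le CK\sqrt\ell\,\|E^\parallel\|_F\le\|E^\parallel\|_F/\kappa$. Applying (8) to $\|E^\parallel\|_F^2=\langle E^\parallel,E\rangle$ gives $\|E^\parallel\|_F\le\|E\|_\flat$.

For $\|b\|\le1$, the inequality $\|E^\parallel\operatorname{diag}(b)\|_*\le\|E^\parallel\|_F\|\Pi'\operatorname{diag}(b)\|_F$ now gives
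$$\|(I-\Pi)E\operatorname{diag}(b)\|_*\le CK\sqrt\ell\,\|E\|_\flat+4\|b\|_\infty\mathcal B .\tag{9}$$

Applying (E3) to $M\operatorname{diag}(\alpha_t)$ shows that (E3) remains valid with $\|A_tM_t\|$ replaced by $(1-\alpha_t)\|M_t\|+\alpha_t\|A_tM_t\|$. Apply this version to $M=(E-Q\Pi E)\operatorname{diag}(b)$, with $b\ge0$ and $\|b\|\le1$. Here $QM=Q(I-\Pi)E\operatorname{diag}(b)$. By (7), (9) and Cauchy–Schwarz,
$$(1-C\delta)\sum_tb_t\|E_t\|\le C\mathcal E+CK\eta\|E\|_\flat+C\kappa\|b\|_\infty\mathcal B .$$
Maximizing subject to $\|b\|_\infty\le1/\kappa$ and absorbing the middle term bounds $\|E\|_\flat$. Maximizing without that restriction then bounds $\|E\|_F$. ∎

**Improving the operator-norm bound.**

**Lemma A.2.** *A regular minimizer satisfies $\|\Xi\|\le\delta$.*

*Proof.* Fix a net point $u$. Apply Lemma A.1 with $E=\Delta-\Delta^u$, $Z'=\alpha N-\mathcal H^u\Delta^u$ and $\mathcal E^2=\sum_t\mathcal E_t^2$, where $\mathcal E_t^2=E_t^\top H_t^uE_t$.

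We first show that, for $\delta\le\theta\le1$,
$$\Big|\sum_tb_tF_t^\top E_t\Big|\le C\theta(\mathcal E+\mathcal B)\qquad\text{if }\|b\|\le1,\ \|b\|_\infty\le\theta/\kappa .\tag{10}$$
The contribution of $(I-\Pi)E$ obeys this bound by (9) and $\|F\|\le C\kappa$. For $t\notin J$, (7) gives $\|\Pi Qf_t\|\le2\|A_tP_uQ\Pi\|\le C\delta$. Therefore $\|\Pi F_t\|\le C\delta+\beta_t$. Also $\beta_t\le8$ by (E2), and $\|\beta\|\le C\kappa$. The weights $|b_t|(C\delta+\beta_t)$ thus have Euclidean norm at most $C\theta$ and entries at most $C\theta/\kappa$. Inequality (8) bounds the contribution of $\Pi E$ and proves (10).

Put $\rho=2K\sqrt\ell$ and $q_t=\alpha F_t^\top\Delta_t$. By (R2),
$$\sqrt\alpha\,\|A_tP_u\Delta_t\|\le(1+\tau_t)\rho,\tag{11}$$
so $\|q\|_\infty\le6\rho$. Next,
$$-u^\top\Xi_t=\alpha u^\top(A_t^\top A_t-I)\Delta_t+\alpha(u^\top g_t)(g_t^\top\Delta_t).$$
The second term has magnitude at most $\rho|u^\top g_t|$. For $t\in J$, the first has magnitude at most $(1+\tau_t)\rho$. For $t\notin J$, it equals $q_t+\alpha(\tau_t^2-1)u^\top\Delta_t$. Hence (E1) and (E4) give
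$$\|\Xi^\top u+q\|\le C\kappa\rho\le CK\eta .\tag{12}$$
In particular, $\|q\|\le C\delta$ by (R1).

Subtracting the optimality conditions and pairing with $E$ gives
$$\mathcal E^2+\mathcal B=-\alpha\sum_t\left[(u^\top\Delta_t)(f_t^\top E_t)+(f_t^\top\Delta_t)(u^\top E_t)\right].$$
Both $\sqrt\alpha\|A_tP_uE_t\|$ and $\sqrt\alpha\,\tau_t|u^\top E_t|$ are at most $\mathcal E_t$. By (11), the indices in $J$ therefore contribute at most $C\rho\sum_{t\in J}\tau_t\mathcal E_t\le CK\eta\,\mathcal E$. Outside $J$, bound the first sum by (10) with $b=\Delta^\top u/2$ and $\theta=\delta$. Bound the second by (8) with $a=q$. We obtain $\mathcal E^2+\mathcal B\le C\delta(\mathcal E+\mathcal B)$, and hence
$$\mathcal E+\mathcal B\le C\delta .$$

Now take $\theta=1/K$. By (11) and the definition of $\gamma_t$,
$$|\alpha F_t^\top\Delta_t^u|\le2|\gamma_t|(3\rho+\mathcal E_t).$$
Write $\Delta=\Delta^u+E$. For every $b$ admissible in (10),
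$$|b^\top q|\le C\rho\|\gamma\|+C\|b\|_\infty\|\gamma\|\mathcal E+C\theta\delta\le CK\eta+C\delta/K\le CK^2\eta .$$
Either $q/\|q\|$ is admissible, or $\|q\|\le K\kappa\|q\|_\infty$. In both cases $\|q\|\le CK^2\eta$. By (12) and the net bound, $\|\Xi\|\le CK^2\eta\le\delta$. ∎

**Improving the bounds for individual tasks.**

**Lemma A.3.** *A regular minimizer satisfies (R2) and (R3) with $(s,p)=(1/2,1)$.*

*Proof.* Fix $t$ and consider the problem with task $t$ removed, at the same $\alpha$. Put $E=\Delta-\bar\Delta$, $\Upsilon=Z-\bar Z$, $\mathcal B=\langle\Upsilon,E\rangle$ and $S=S_\alpha^t$. Let $\bar{\mathcal H}$ be $\mathcal H$ with $H_t$ replaced by $I$. The optimality conditions give two expressions for $\Upsilon$:
$$\Upsilon=-\bar{\mathcal H}E+\xi'e_t^\top=-\mathcal HE+\xi e_t^\top,\tag{13}$$
where
$$\xi'=\alpha N_t-(H_t-I)\Delta_t,\qquad\xi=\alpha N_t-(H_t-I)h .$$
Pairing either expression with $E$ yields $\mathcal E^2+\mathcal B=z^\top E_t$. Here $z$ is $\xi'$ or $\xi$, and $\mathcal E^2$ is the corresponding quadratic form in $E$. Lemma A.1 applies in both cases and gives
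$$\|(I-\Pi)E_t\|\le CK\sqrt\ell\,\mathcal E+C\mathcal B .\tag{14}$$

Suppose that $\|z\|\le C\nu$ and $\|\Pi z\|\le\varrho$, where $\sqrt\ell\le\varrho\le CK\sqrt\ell$. Then
$$\mathcal E^2+\mathcal B\le C\varrho(\mathcal E+\kappa\mathcal B)+C\nu(K\sqrt\ell\,\mathcal E+\mathcal B)\le C\varrho\,\mathcal E+\mathcal B/2 .$$
Consequently
$$\mathcal E\le C\varrho,\qquad\mathcal B\le C\varrho^2,\qquad\|E\|_F\le C\varrho .\tag{15}$$

By (R2) and (7), this applies to $z=\xi'$ with $\varrho=CK\sqrt\ell$. Thus $\|\bar\Delta\|\le\|\Delta\|+\|E\|_F\le3$. Lemma 3.2 now gives $\|h\|\le C\sqrt\ell$, with a constant independent of $K$.

Since $h\in S$, we have $|h|_t\le2\|h\|$. It follows that $\|\xi\|\le C\nu$ and $\|\Pi\xi\|+\|P_S\xi\|\le C\sqrt\ell$. We may therefore apply (15) again, with $z=\xi$, $\mathcal E^2=\sum_i|E_i|_i^2$ and $\varrho=C\sqrt\ell$. As $\Delta_t=h+E_t$,
$$\max(\|\Delta_t\|,|\Delta_t|_t)\le C\sqrt\ell .\tag{16}$$
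This holds for every $t$ and proves (R2).

For (R3), note that $\|\Upsilon\|\le C\kappa\mathcal E+\|\xi\|\le C\nu$. By (5), the $(r_0+1)$st singular value of $\bar Z$ is at most $1/16+C\nu<1/4$. Hence $S$ contains the left singular space of $\bar Z$ at threshold $1/4$.

Let $\Gamma,\Gamma'$ be the singular projectors of $Z$ at threshold $1/2$, and set
$$\omega=\max_i\|(I-P_{S^i_\alpha})\Gamma\|,\qquad\Lambda=\max_i\|\Gamma'e_i\| .$$
By (6) and (16), $\Lambda\le C\sqrt\ell+C\nu\omega$. By (6) and (13),
$$\|\Gamma\Upsilon\|\le(2+C\kappa\omega)\mathcal E+\|P_S\xi\|+\omega\|\xi\|\le C\sqrt\ell+C\nu\omega .\tag{17}$$

Let $v$ be a unit vector in the range of $\Gamma'$, so that $\|v\|_\infty\le\Lambda$. Each net point $u$ satisfies $|u|_i\le1+|\tau_i-1|+|g_i^\top u|$. Thus
$$|u^\top(\mathcal HE)v|\le\mathcal E\Big(\sum_iv_i^2|u|_i^2\Big)^{1/2}\le C(1+\kappa\Lambda)\mathcal E .$$
The net bound and (13) give
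$$\|\Upsilon\Gamma'\|\le C(1+\kappa\Lambda)\mathcal E+\Lambda\|\xi\|\le C\sqrt\ell+C\nu\omega .\tag{18}$$
Apply (W) to $Z$ and $\bar Z$, and maximize over $t$. We obtain $\omega\le C\sqrt\ell+C\nu\omega$. Therefore $\omega\le C\sqrt\ell$, proving (R3). ∎

**Moving along the path.** At $\alpha=0$, we have $\Xi=0$ and $\Delta=-Z$, where $Z$ is $W^*$ with its singular values clipped at $1$. Thus $\|\Delta_t\|^2\le2\ell$. Removing a task does not change the problem, so (R3) holds with zero error. The minimizer is strongly regular.

Suppose a minimizer at $\alpha$ is strongly regular. Let primes denote the quantities for any minimizer at $\alpha'=\alpha+n^{-4}$, and put $E=\Delta-\Delta'$. Then
$$Z-Z'=-\mathcal H'E+\Psi,\qquad\Psi=(\alpha-\alpha')N+(\mathcal H'-\mathcal H)\Delta,\qquad\|\Psi\|_F\le Cn^{-2}.$$
With $\mathcal E^2=\langle E,\mathcal H'E\rangle$, Lemma A.1 gives $\mathcal E^2+\mathcal B\le Cn^{-2}(\mathcal E+\kappa\mathcal B)$. Hence $\mathcal E+\|E\|_F\le Cn^{-2}$ and $\|Z-Z'\|\le Cn^{-3/2}$.

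By (5), the quantity in (R1) increases by at most $Cn^{-3/2}$. The same holds for (R2), because
$$|\Delta'_t|'_t\le\mathcal E+|\Delta_t|_t+n^{-2}\|X_t\Delta_t\|.$$
It also holds for (R3), by (W) with threshold $3/4$ for $Z'$ and $1/2$ for $Z$. The available margins are at least $n^{-1/2}$, so the new minimizer is regular. Lemmas A.2 and A.3 make it strongly regular.

By induction, every minimizer at $\alpha=1$ is strongly regular. Two such minimizers satisfy $\mathcal E^2+\mathcal B=0$, so Lemma A.1 shows that they coincide. Finally, $\widehat Y=W+Z=W^*+N+\Xi$. The remaining assertions follow from (5), (R1), (R2) and (E1). ∎

### A.2 Proof of Theorem 4.1

We retain the normalization and good event of Appendix A.1, set $\alpha=1$, and now absorb $K$ into $C$. Since $\|\widehat Y-W^*\|\le1/8$ and $s_r\ge2$, the matrix $\widehat Y$ has exactly $r$ singular values above $1$, and all others are at most $1/8$. Thus $\widehat W$ has rank $r$, $\Pi=\Gamma$, $\Pi'=\Gamma'$ and $\widetilde W=\Pi\widehat Y$. By (W),
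$$\|\Pi-P_0\|+\|\Pi'-P\|\le C/s_r .$$
Fix $t$, with the notation of Lemma A.3. We estimate the three terms in
$$\widetilde w_t-w_t^*=-(I-\Pi)w_t^*+\Pi N_t+\Pi\Xi_t .$$

**The representation error.** Put $v=Pe_t$, so that $\|v\|\le\sqrt{2\ell}$ and $w_t^*=\widehat Yv-(N+\Xi)v$. We have
$$\|(I-\Pi)\widehat Yv\|\le\tfrac18\|(I-\Pi')v\|\le C\sqrt\ell/s_r .$$
Together with $\|N+\Xi-G\|\le C\eta$, this gives
$$\|-(I-\Pi)w_t^*-(I-P_0)Gv\|\le C(\eta+1/s_r)\sqrt\ell .$$

**The task's own noise.** Let $\bar Y=\bar W+\bar Z$. Then $\widehat Y-\bar Y=E+\Upsilon$ has norm at most $C\nu$. Hence the left singular projector $\bar\Pi$ of $\bar Y$ at threshold $1/4$ has rank $r$, and its range lies in $S$.

By (15), (17) and (18), both $\|\Pi(E+\Upsilon)\|$ and $\|(E+\Upsilon)\Pi'\|$ are at most $C\sqrt\ell$. Applying (W) with thresholds $s_r/2$ and $1/4$ gives $\|\Pi-\bar\Pi\|\le C\sqrt\ell/s_r$. Since the ranges of $\bar\Pi$ and $P_0$ lie in $S$,
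$$\|(\Pi-P_0)N_t\|\le\|\Pi-\bar\Pi\|\,\|N_t\|+\|\bar\Pi-P_0\|\,\|P_SN_t\|\le C\sqrt\ell/s_r .$$
Moreover, $\|P_0(N_t-G_t)\|\le C\eta\sqrt\ell$ by (E1) and (E2).

**The design fluctuation.** Since $\Delta_t=h+E_t$ and $h\in S$, bounds (14) and (15) give
$$\|(I-P_S)\Delta_t\|\le\omega\|E_t\|+\|(I-\Pi)E_t\|\le C\ell .$$
Recall that $\Xi_t=(I-X_t^\top X_t)\Delta_t$. By (E1), (E2) and (16),
$$\|P_S\Xi_t\|\le C\eta\sqrt\ell+C\kappa\ell\le C\eta\sqrt\ell,\qquad\|\Xi_t\|\le C\eta .$$
Therefore $\|\Pi\Xi_t\|\le\|P_S\Xi_t\|+\omega\|\Xi_t\|\le C\eta\sqrt\ell$. Adding the three estimates and restoring $\lambda$ proves the theorem. ∎
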